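# Sharp Metric Distortion of the Divergence Derived from Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract** Amari, Karakida, Oizumi and Cuturi derived a jointly convex divergence $D_\lambda$ from entropy-regularized optimal transport. For the quadratic cost, it separates shape from location and tends to the squared Wasserstein distance as $\lambda\to0$. We determine how far it is from being a squared distance. Consider the quadratic cost on $\mathbb R^d$ and patterns of diameter at most $\Delta$. The largest ratio $D_\lambda[p:q]/D_\lambda[q:p]$ and the least factor within which a squared distance approximates $D_\lambda$ are both of order $1+\Delta/\sqrt\lambda$, with constants independent of $d$. The lower bound on the factor survives symmetrization. The upper bound is attained by a distance whose square is still jointly convex and still separates shape from location. On finite spaces with costs between $0$ and $A\lambda$, the worst factor lies between $e^A/4$ and $6(1+A)e^A$.

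**Keywords** Wasserstein distance · Kullback-Leibler divergence · Entropic regularization · Triangle inequality · Barycenter

## 1 Introduction

Entropic regularization makes optimal transport smooth and fast to compute (Cuturi, 2013), but the regularized cost does not vanish between a distribution and itself. Amari et al. (2019) corrected this by diffusing the second argument and subtracting the minimal value. Their divergence $D_\lambda$ is jointly convex, and for the quadratic cost its right barycenter separates the shapes of patterns from their locations. It tends to the transport cost as $\lambda\to0$ and, on a finite space, to a quadratic form as $\lambda\to\infty$.

For the quadratic cost, both limits are squares of (pseudo-)distances, whereas $D_\lambda$ is asymmetric. One may hope that this is a matter of constants, so that arguments based on the triangle inequality remain available. Related quantities give conflicting indications. The Sinkhorn divergence (Feydy et al., 2019) is not jointly convex, and its square root violates the triangle inequality, as shown by Lavenant et al. (2024). These authors construct a Riemannian distance that separates shape from location, but its metric tensor is not jointly convex either. On the other hand, Jia et al. (2023) proved that the KL divergence between unit-variance Gaussian mixtures with centers in a ball of radius $R\ge2$ is at most $5154\max(R^2,d)$ times the squared Hellinger distance. This concerns only one of the two terms that make up $D_\lambda$; see (15) below. We know of no earlier bound on the asymmetry or the metric distortion of $D_\lambda$.

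We show that, for the quadratic cost on $\mathbb R^d$, the loss is proportional to the diameter of the patterns divided by $\sqrt\lambda$, once this ratio exceeds one. In particular it diverges as $\lambda\to0$, although the limit is a squared distance. We then construct a distance that achieves the optimal loss, up to an absolute constant, and keeps convexity and shape-location separation. Finally, we show that on general finite spaces the loss can be exponential in $1/\lambda$.

## 2 $D$-Function as a Relative Entropy of Plans

Let $\tilde K_\lambda$ be the Markov kernel proportional to $\exp(-M(x,y)/\lambda)$, where $M$ is the ground cost. Let $U(p,\mu)$ be the set of plans with marginals $p$ and $\mu$, and let $C_\lambda(p,\mu)$ be the minimum of $\langle M,P\rangle-\lambda H(P)$ over it, where $H$ is the entropy. Amari et al. (2019) put

$$D_\lambda[p:q]=(1+\lambda)\big(C_\lambda(p,\tilde K_\lambda q)-C_\lambda(p,\tilde K_\lambda p)\big).$$

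On a finite space, $\langle M,P\rangle-\lambda H(P)$ differs from $\lambda\,\mathrm{KL}(P\,|\,p\otimes\tilde K_\lambda)$ by a term depending only on $p$. Hence

$$D_\lambda=\frac{\lambda(1+\lambda)}2D,\qquad D[p:q]=2\min_{P\in U(p,\tilde K_\lambda q)}\mathrm{KL}(P\,|\,p\otimes\tilde K_\lambda).\tag{1}$$

We use (1) as the definition on $\mathbb R^d$, where it also makes sense for measures with atoms. It is the value of a Schrödinger problem (Léonard, 2014).

Except in Section 5 and Appendix III, $M(x,y)=|x-y|^2$ on $\mathbb R^d$, which is the setting of the shape-location theorem of Amari et al. A *pattern* is a compactly supported probability measure. We write $\mathcal P$ for the set of patterns and $\mathcal P_\Delta$ for those whose support has diameter at most $\Delta$.

**Definition 1** The *asymmetry* of $D_\lambda$ on a set of distributions is the supremum of $D_\lambda[p:q]/D_\lambda[q:p]$ over pairs with nonzero denominator. Its *distortion* is the infimum of all $\kappa$ for which some pseudo-distance $\delta$ satisfies $\delta^2\le D_\lambda\le\kappa\delta^2$ on that set.

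The asymmetry never exceeds the distortion. Our main result follows from Theorems 2 and 3 below.

**Theorem 1** There are absolute constants $c_0,C_0>0$ such that, for all $d\ge1$ and $\lambda,\Delta>0$, the asymmetry and the distortion of $D_\lambda$ on $\mathcal P_\Delta$ both lie between
$$c_0\big(1+\Delta/\sqrt\lambda\big)\quad\text{and}\quad C_0\big(1+\Delta/\sqrt\lambda\big).$$

From now on we measure lengths in units of $\sqrt{\lambda/2}$ and work with $D$. The diameter bound becomes $R=\Delta\sqrt{2/\lambda}$, and $K=\tilde K_\lambda$ is convolution with the standard Gaussian, acting on measures and on functions.

We write $\gamma_x$ for the Gaussian density centered at $x$, $\mathrm{Var}_x$ for the variance under it, and $\langle h,\mu\rangle=\int h\,d\mu$. The shift by $b$ is $T_b$, the mean of $p$ is $\xi_p$, and $\bar p=T_{-\xi_p}p$.

For a nonzero finite measure $\nu$ on the ball $B_R$, let $\nu_y(dx)\propto\gamma_x(y)\nu(dx)$ be the posterior distribution. The gradient of $\log K\nu$ at $y$ is the mean of $\nu_y$ minus $y$. Therefore, for any two such measures,

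$$\log(K\nu/K\nu')\ \text{ is $2R$-Lipschitz.}\tag{2}$$

**Lemma 1** Let $p,q\in\mathcal P$.

(a) $D$ is jointly convex and invariant under a common shift, and
$$D[p:T_bq]=D[p:q]+|b|^2+2b\cdot(\xi_q-\xi_p).\tag{3}$$

(b) $W_2(Kp,Kq)^2\le D[p:q]\le W_2(p,q)^2$, and $2\,\mathrm{KL}(Kq\,|\,Kp)\le D[p:q]$.

(c) For every Lipschitz function $h$,
$$\tfrac12D[p:q]\ge\langle h,Kq\rangle-\langle\log Ke^h,p\rangle.\tag{4}$$

(d) Suppose that $p,q$ are supported in $B_R$. The optimal plan is $a(dx)\gamma_x(y)e^{f(y)}dy$ for a finite measure $a$ on $B_R$, where
$$f=\log(Kq/Ka),\qquad p=e^\phi a,\qquad\phi=\log Ke^f.$$
The function $\phi$ is bounded on $B_R$, and equality holds in (4) for $h=f$.

*Proof* The objective in (1) is $2\int\mathrm{KL}(P_x|\gamma_x)\,p(dx)$, where $P_x$ is the conditional plan. Joint convexity is inherited from KL. Shifting every $P_x$ by $b$ gives (3).

The first inequality in (b) follows from the inequality $W_2(P_x,\gamma_x)^2\le2\,\mathrm{KL}(P_x|\gamma_x)$ of Talagrand (1996) and the convexity of $W_2^2$. For the second, take $P_x=\int\gamma_{x'}\,\pi_x(dx')$, where $\pi$ is an optimal coupling of $p$ and $q$. The third is data processing. Part (c) is the Donsker–Varadhan inequality applied to each $P_x$.

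For (d), we use the following standard theorem (Nutz, 2021, Section 4). If a cost $c\ge0$ is integrable for $\mu\otimes\nu$, then $\int c\,dP+\mathrm{KL}(P|\mu\otimes\nu)$ has a unique minimizer in $U(\mu,\nu)$, and its density is $e^{\psi_1(x)+\psi_2(y)-c(x,y)}$ with integrable $\psi_1,\psi_2$. With $c=|x-y|^2/2$, $\mu=p$ and $\nu=Kq$, this objective differs from $\mathrm{KL}(P|p\otimes K)$ by a finite constant. The plan therefore has the stated form.

The second marginal condition reads $e^fKa=Kq$, which also shows that $a$ is finite. The first reads $p=e^\phi a$. By (2), $f$ is Lipschitz, so $\phi$ is continuous. The log-density of the plan with respect to $p\otimes K$ is $f(y)-\phi(x)$, which gives equality in (4). ∎

## 3 Patterns with a Faint Spot

The lower bound comes from a point mass accompanied by a faint spot. Such measures were used by Block et al. (2022) to study smoothed empirical distributions. Here we move the spot through the region where the diffused point mass hides it.

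Let $r\ge28$ be an integer. Define $\epsilon$ and patterns on the line by

$$\frac\epsilon{1-\epsilon}=\frac12e^{-r^2/2},\qquad q_x=(1-\epsilon)\delta_0+\epsilon\delta_x,\quad x=-r,\dots,r.$$

**Lemma 2** Let $x,x'\in\{0,\dots,r\}$ with $x'\le x+1$, and put $k=r-\max(x,x')$. Then
$$D[q_x:q_{x'}]\le8\epsilon e^{-k^2/2}.\tag{5}$$
For $x\le0$,
$$D[q_x:q_r]\ge r\epsilon/7.\tag{6}$$

*Proof* Put $I=(-\infty,r]$, $J=(r,\infty)$ and $\theta=\gamma_{x'}(I)/\gamma_x(I)\le2$. We send the spot to $\nu$ and the main atom to $\mu$, where

$$\nu=\theta\gamma_x1_I+\gamma_{x'}1_J,\qquad\mu=\gamma_0+\frac\epsilon{1-\epsilon}(\gamma_{x'}-\theta\gamma_x)1_I.$$

Both have total mass one, and $(1-\epsilon)\mu+\epsilon\nu=Kq_{x'}$. If $x=0$, the two parts are merged, which can only lower the cost.

On $I$, both $\gamma_x/\gamma_0$ and $\gamma_{x'}/\gamma_0$ are at most $e^{r^2/2-k^2/2}$. Thus $|\mu/\gamma_0-1|\le e^{-k^2/2}$, and in particular $\mu\ge0$. Bounding KL by $\chi^2$ gives

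$$(1-\epsilon)\mathrm{KL}(\mu|\gamma_0)\le(1-\epsilon)e^{-k^2/2}\int|\mu-\gamma_0|\le2\epsilon e^{-k^2/2}.$$

For the spot,

$$\mathrm{KL}(\nu|\gamma_x)=\gamma_{x'}(I)\log\theta+\int_J\gamma_{x'}\log\frac{\gamma_{x'}}{\gamma_x}.$$

If $x'\le x$, the integral is nonpositive and $\log\theta\le\theta-1\le2\gamma_x(J)\le2e^{-k^2/2}$. If $x'=x+1$, then $\theta\le1$ and the integral equals $\int_k^\infty(z+\frac12)\gamma_0(z)\,dz\le e^{-k^2/2}$. Adding the two costs and multiplying by $2$ proves (5).

For (6), let $E=(r+1,\infty)$. Then $Kq_r(E)>\epsilon/7$ and $Kq_x(E)<e^{-(r+1)^2/2}$. The Donsker–Varadhan inequality with the function $r1_E$ gives

$$\mathrm{KL}(Kq_r|Kq_x)\ge\frac{r\epsilon}7-e^{-(r^2+1)/2}\ge\Big(\frac r7-2\Big)\epsilon\ge\frac{r\epsilon}{14}.$$

Lemma 1(b) completes the proof. ∎

Both estimates hold in $\mathbb R^d$ when the patterns are placed on a coordinate axis: use product plans and a half-space. Their mirror images also hold.

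Call $F$ a *version* of $D$ if $F(p,q)$ always lies between $D[p:q]$ and $D[q:p]$. This includes $D$ itself and its symmetrizations by the minimum, the maximum or any mean.

**Theorem 2** Let $d\ge1$, and let $F$ be a version of $D$. In (a) and (b), assume $r=\lfloor R\rfloor\ge28$.

(a) The asymmetry of $D$ on $\mathcal P_R$ is at least $r/56$.

(b) Suppose that $\delta\ge0$ satisfies the triangle inequality and $\delta^2\le F\le\kappa\delta^2$ on $\mathcal P_R$. Then $\kappa\ge r/2016$, even if $\delta$ is not symmetric.

(c) There is no constant $\kappa$ such that $F(p,s)\le\kappa\big(F(p,q)+F(q,s)\big)$ on all of $\mathcal P$. In particular, no positive power of $F$ satisfies the triangle inequality on $\mathcal P$.

*Proof* For (a), Lemma 2 gives $D[q_0:q_r]\ge r\epsilon/7$ and $0<D[q_r:q_0]\le8\epsilon$.

For (b), consider the chain $q_{-r},q_{-r+1},\dots,q_r$. By (6) and reflection, $F(q_{-r},q_r)\ge r\epsilon/7$. For each $k=0,\dots,r-1$, two links of the chain have $F\le8\epsilon e^{-k^2/2}$, by (5). Hence

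$$\delta(q_{-r},q_r)\le2\sqrt{8\epsilon}\sum_{k\ge0}e^{-k^2/4}\le6\sqrt{8\epsilon},$$

so that $r\epsilon/7\le288\kappa\epsilon$.

For (c), suppose that such a $\kappa\ge1$ exists. Removing the two outermost links repeatedly gives

$$\frac{r\epsilon}7\le F(q_{-r},q_r)\le16\epsilon\sum_{k\ge0}\kappa^{2k+2}e^{-k^2/2}.$$

The series converges and does not depend on $r$, which is a contradiction for large $r$. A triangle inequality for $F^\alpha$ would give $\kappa=2^{1/\alpha}$. ∎

Atoms are not essential to Lemma 2. Convolving all the $q_x$ with one sufficiently narrow smooth bump preserves (5), by Lemma 1(a), and preserves the two strict estimates on $E$.

## 4 Distance Derived from $D$-Function

We now show that the order in Theorem 2 can be achieved without giving up convexity or shape-location separation.

**Definition 2** Let $\mathcal F$ be the family of pseudo-distances $\delta$ on $\mathcal P$ such that $\delta^2$ is jointly convex and $\delta^2\le D$. Put $\rho=\sup_{\delta\in\mathcal F}\delta$.

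**Theorem 3** For every $d\ge1$, $\rho$ is a distance on $\mathcal P$ with the following properties.

(a) Its square is jointly convex.

(b) $W_2(Kp,Kq)\le\rho(p,q)\le W_2(p,q)$. In the original units of length, it therefore tends to $W_2$ as $\lambda\to0$.

(c) $\rho(p,q)^2=|\xi_p-\xi_q|^2+\rho(\bar p,\bar q)^2$.

(d) For all $R>0$ and $p,q\in\mathcal P_R$,
$$\rho(p,q)^2\le D[p:q]\le2\cdot10^7\max(1,R)\,\rho(p,q)^2.\tag{7}$$

*Proof* Taking a supremum preserves the conditions defining $\mathcal F$, so $\rho\in\mathcal F$. By Lemma 1(b), $W_2(Kp,Kq)$ belongs to $\mathcal F$. This gives (a) and (b). Since $K$ is injective, $\rho$ is a distance.

By maximality and Lemma 1(a), $\rho$ is invariant under common shifts. To prove (c), put

$$\hat\rho(p,q)^2=\sup_b\big\{\rho(p,T_bq)^2-|b|^2-2b\cdot(\xi_q-\xi_p)\big\}.$$

This is jointly convex, and $\rho^2\le\hat\rho^2\le D$ by (3). Completing the square gives

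$$\hat\rho(p,q)^2=|\xi_p-\xi_q|^2+\eta(\bar p,\bar q)^2,\qquad\eta(\bar p,\bar q)^2=\sup_b\big\{\rho(\bar p,T_b\bar q)^2-|b|^2\big\}.$$

The function $\eta$ is symmetric and vanishes on the diagonal. Let $\eta_1=\eta(\bar p,\bar q)$ and $\eta_2=\eta(\bar q,\bar s)$, and choose $t\in[0,1]$ with $\eta_1=t(\eta_1+\eta_2)$. Passing through $T_{tb}\bar q$, we obtain

$$\rho(\bar p,T_b\bar s)\le\sqrt{\eta_1^2+t^2|b|^2}+\sqrt{\eta_2^2+(1-t)^2|b|^2}=\sqrt{(\eta_1+\eta_2)^2+|b|^2}.$$

Thus $\eta$ satisfies the triangle inequality, and $\hat\rho\in\mathcal F$. Hence $\hat\rho=\rho$, which proves (c).

By (c) and (3), it suffices to prove (d) for centered patterns. These are supported in $B_R$, and we may assume $R\ge1$. This case is proved in Appendix II, using the variance inequalities of Appendix I. ∎

Theorem 1 follows. For $R<28$ its lower bound is trivial, since the asymmetry is always at least one.

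Under a squared distance, the best member of a family is a barycenter up to a factor of four. The corresponding factor for the right $D$-barycenter is as follows.

**Corollary 1** There is an absolute constant $C$ such that, for $p_1,\dots,p_N\in\mathcal P_R$,
$$\min_j\sum_iD[p_i:p_j]\le C(1+R)\inf_{q\in\mathcal P}\sum_iD[p_i:q].$$
The order $1+R$ cannot be improved, even for $N=2$ and $d=1$.

*Proof* Average over $j$, and use (7) together with $\rho(p_i,p_j)^2\le2D[p_i:q]+2D[p_j:q]$. For sharpness, take $q_{-r}$ and $q_r$ with $r=\lfloor R\rfloor\ge28$. The left side is at least $r\epsilon/7$, while $q=\delta_0$ gives a sum of at most $16\epsilon$. ∎

## 5 Finite Spaces

On a finite set, the diffusion kernel is normalized by the counting measure, which may be far from uniform in space. The linear bound then fails. The proof of the following theorem is in Appendix III.

**Theorem 4** Let $A>0$.

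(a) On every finite space with $0\le M_{ij}\le A\lambda$, the distortion of $D_\lambda$ on the simplex is at most $6(1+A)e^A$.

(b) For every $\kappa<\cosh^2(A/2)$, there is a finite subset of the line, with quadratic cost at most $A\lambda$, on which the asymmetry of $D_\lambda$ exceeds $\kappa$.

## Conclusions

For the quadratic cost on $\mathbb R^d$, replacing $D_\lambda$ by a squared distance on patterns of diameter at most $\Delta$ costs a factor of order $1+\Delta/\sqrt\lambda$, in every dimension. Symmetrization does not reduce this order, and requiring joint convexity and shape-location separation does not increase it.

Some questions remain. We have not optimized the constants, and we have no algorithm for $\rho$. The best constant in the three-point inequality of Theorem 2(c), restricted to $\mathcal P_R$, is unbounded and is $O(1+R)$ by (7), but we have not determined its order. In Theorem 4, a gap of order $1+A$ remains between the two bounds.

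## Appendix I: Proof of variance inequalities

We use the Gaussian Poincaré inequality $\mathrm{Var}_xh\le K(|\nabla h|^2)(x)$.

**Lemma 3** If $h$ is $L$-Lipschitz, then
$$\mathrm{Var}_xh\le4K\big(\min(h^2,L^2)\big)(x).\tag{8}$$
If $L=1$ and $|t|\le1$, then
$$\log Ke^{th}(x)\le tKh(x)+13t^2\,\mathrm{Var}_xh.\tag{9}$$

*Proof* Let $\mathbb E$ and $\Pr$ refer to $\gamma_x$, and let $h_1$ be $h$ clipped to $[-L,L]$. Then $\mathrm{Var}\,h_1\le\mathbb E\min(h^2,L^2)$. The Poincaré inequality gives $\mathrm{Var}(h-h_1)\le L^2\Pr(|h|>L)\le\mathbb E\min(h^2,L^2)$. This proves (8).

For (9), assume $\mathbb Eh=0$ and put $v=\mathrm{Var}\,h\le1$. Then $\pi=\Pr(|h|>2)\le v/4\le1/4$. The function $g=e^{(|h|-2)_+/2}-1$ is square integrable and vanishes where $|h|\le2$. The Poincaré and Cauchy–Schwarz inequalities give

$$\mathbb Eg^2\le\tfrac14\mathbb E\big[(g+1)^2;|h|>2\big]+\pi\,\mathbb Eg^2\le\tfrac34\mathbb Eg^2+\tfrac12\pi.$$

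Hence $\mathbb Eg^2\le2\pi$, and $\mathbb E[e^{|h|};|h|>2]\le6e^2\pi\le11.1v$. Where $|h|\le2$, we have $e^{|h|}-1-|h|\le1.1h^2$. Therefore

$$\mathbb Ee^{th}-1\le t^2\,\mathbb E\big(e^{|h|}-1-|h|\big)\le13t^2v.\qquad∎$$

In the next lemma, a direct use of the Poincaré inequality would give a factor $R^2$. An integration by parts reduces it to $2R$. Inequalities of this kind underlie the stability theory of transport potentials (Delalande and Mérigot, 2023). Letrouit and Manole (2026) give a related variance inequality for differences of convex functions under uniformly log-concave measures.

**Lemma 4** Let $\nu$ be a nonzero finite measure on $B_R$ and let $\phi$ be bounded. Let $g(y)$ and $s(y)$ be the mean and variance of $\phi$ under $\nu_y$. Then, for every $z\in\mathbb R^d$,
$$\mathrm{Var}_z\,g\le2R\,Ks(z).\tag{10}$$

*Proof* Since $\nu_{z+y}(dx)\propto e^{x\cdot y}\nu_z(dx)$, replacing $\nu$ by $\nu_z$ reduces the claim to $z=0$. Let $\mathbb E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm under $\gamma_0$.

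Let $b(y)$ and $\Sigma(y)$ be the mean and covariance of $X\sim\nu_y$. Then

$$|b|\le R,\qquad\nabla b=\Sigma,\qquad\nabla g=\mathrm{Cov}_{\nu_y}(X,\phi(X)),$$

and all these functions are smooth and bounded.

Take a polynomial $h$ with $\mathbb Eh=0$. Its Hermite expansion provides a polynomial $\psi$ with $y\cdot\nabla\psi-\operatorname{tr}\nabla^2\psi=h$. Put $v=\nabla\psi$. Gaussian integration by parts and Bochner's identity give

$$\mathbb E[v\cdot\nabla\chi]=\mathbb E[h\chi],\qquad\|h\|^2=\|v\|^2+\|\nabla^2\psi\|^2.$$

Here $\chi$ is any smooth function which, together with its gradient, has polynomial growth, and the Hessian carries the Hilbert–Schmidt norm.

Taking $\chi=g$ and applying Cauchy–Schwarz twice yields

$$(\mathbb E[hg])^2\le\mathbb E[v^T\Sigma v]\;\mathbb Es.$$

Taking $\chi=b\cdot v$ yields

$$\mathbb E[v^T\Sigma v]=\mathbb E[h\,b\cdot v]-\mathbb E[v^T(\nabla^2\psi)b]\le R\|v\|\big(\|h\|+\|\nabla^2\psi\|\big)\le2R\|h\|^2.$$

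Polynomials are dense in $L^2(\gamma_0)$, so (10) follows. ∎

The following estimate controls the variance of the optimal potential under *every* Gaussian $\gamma_x$ by a single function. The interpolation of potentials in its proof is borrowed from Delalande and Mérigot (2023).

**Lemma 5** Let $p,q$ be supported in $B_R$ with $R\ge1$, and let $f$ be as in Lemma 1(d). There is a $6R$-Lipschitz function $w\ge0$ such that
$$\mathrm{Var}_xf\le240R\,Kw(x)\quad\text{for all }x\in\mathbb R^d,\qquad\langle w,Kq\rangle\le\tfrac32D[p:q].\tag{11}$$

*Proof* For $t\in[0,1]$, put $U_t=\log K(e^{t\phi}a)$. Then $U_0=\log Ka$, $U_1=\log Kp$, and

$$f=u+U_1-U_0,\qquad u=\log(Kq/Kp).$$

The derivatives $\partial_tU_t(y)$ and $s_t(y)=\partial_t^2U_t(y)$ are the mean and variance of $\phi$ under the posterior of $e^{t\phi}a$. Define

$$\beta=\frac{U_0+U_1}2-U_{1/2}=\frac12\int_0^1\min(t,1-t)\,s_t\,dt,\qquad w=\min(u^2,|u|)+\beta.$$

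By (2), $u$ and $\beta$ are $2R$-Lipschitz, so $w$ is $6R$-Lipschitz.

We decompose $f=u+g+\zeta$, where $g=2(U_{3/4}-U_{1/4})$. First, (8) with $L=2R\ge1$ gives

$$\mathrm{Var}_xu\le8R\,K\big(\min(u^2,|u|)\big)(x).\tag{12}$$

Second, $g$ is the average of $\partial_tU_t$ over $[\frac14,\frac34]$. By the convexity of the variance and Lemma 4,

$$\mathrm{Var}_xg\le4R\int_{1/4}^{3/4}Ks_t(x)\,dt\le32R\,K\beta(x).\tag{13}$$

Third, Taylor's formula gives $\zeta=\int_0^1k(t)s_t\,dt$, where $k(t)$ equals $-t$, $t-\frac12$ and $1-t$ on $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$ respectively. Since $|k(t)|\le\min(t,1-t)$, we have $|\zeta|\le2\beta$. Also, $\zeta$ is $6R$-Lipschitz by (2). Hence (8) gives

$$\mathrm{Var}_x\zeta\le24R\,K|\zeta|(x)\le48R\,K\beta(x).\tag{14}$$

The variance of $f$ is at most three times the sum of (12)–(14). This proves the first part of (11).

For the second part, condition the optimal plan and $p\otimes K$ on $y$. The chain rule gives

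$$\tfrac12D[p:q]=\mathrm{KL}(Kq|Kp)+\int\mathrm{KL}(a_y|p_y)\,Kq(y)\,dy.\tag{15}$$

The first term equals $\langle u-1+e^{-u},Kq\rangle$, and $u-1+e^{-u}\ge\frac13\min(u^2,|u|)$. In the second term,

$$\mathrm{KL}(a_y|p_y)=U_1-U_0-\partial_tU_t\big|_{t=0}=\int_0^1(1-t)s_t\,dt\ge2\beta.$$

Thus $\frac12D[p:q]\ge\frac13\langle w,Kq\rangle$. ∎

## Appendix II: Proof of the upper bound on the distortion

We construct members of $\mathcal F$ by mapping patterns affinely into a half-plane.

Equip $\{z=(\ell_1,m)\in\mathbb R^2:m>0\}$ with the Riemannian metric $|dz|^2/m$, and let $G$ be its distance. Then $G^2$ is the infimum of $\int_0^1|\dot z_t|^2/m_t\,dt$ over paths with given endpoints. The integrand is jointly convex in $(\dot z,m)$, so $G^2$ is jointly convex.

If two points are at Euclidean distance $\ell$ and one of them has height $m$, then

$$\ell\le G\sqrt m+\tfrac12G^2,\qquad G\le\frac{7\ell}{\sqrt{m+\ell}}.\tag{16}$$

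For the first inequality, note that $\sqrt{m_t}\le\sqrt m+L/2$ along a path of length $L$ starting at height $m$. For the second, go up to height $m+\ell$, move horizontally, and go down. The three lengths are at most $2$, $1$ and $4$ times $\ell/\sqrt{m+\ell}$.

Call a pair $(h,w)$ of $1$-Lipschitz functions *admissible* if $w\ge0$, $w\not\equiv0$, and $\mathrm{Var}_xh\le Kw(x)$ for all $x$. For such a pair, define

$$z(p)=\big(\langle h,Kp\rangle,\langle w,Kp\rangle\big),\qquad\delta_{h,w}(p,q)=\frac1{100}G\big(z(p),z(q)\big).$$

*Step 1: $\delta_{h,w}$ belongs to $\mathcal F$.* Since $z$ is affine, $\delta_{h,w}$ is a pseudo-distance with jointly convex square. It remains to compare it with $D$.

Let $p,q\in\mathcal P$ be arbitrary, and write $D=D[p:q]$. For a $1$-Lipschitz function $g$, put $V=\int\mathrm{Var}_xg\;p(dx)$. Applying (4) and (9) to $\pm tg$ gives

$$|\langle g,Kq-Kp\rangle|\le\inf_{0<t\le1}\Big(\frac D{2t}+13tV\Big)\le\sqrt{26DV}+D.$$

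Let $m=\langle w,Kp\rangle$. For $g=h$, admissibility gives $V\le m$. For $g=w$, inequality (8) gives $V\le4m$. Therefore

$$|z(p)-z(q)|\le12\sqrt{Dm}+2D.$$

The second bound in (16) is increasing in $\ell$, so

$$G\big(z(p),z(q)\big)\le7(12+\sqrt2)\sqrt D\le100\sqrt D.$$

*Step 2: one admissible pair detects $D$.* Let $p,q$ be supported in $B_R$ with $R\ge1$, and suppose $D=D[p:q]>0$. Take $f$ and $w$ from Lemma 5. Lemma 1(d) and Jensen's inequality give

$$\langle f,Kq-Kp\rangle\ge\langle f,Kq\rangle-\langle\log Ke^f,p\rangle=\tfrac12D.$$

In particular $f$ is not constant, so $w\not\equiv0$ by (11). By (2) and Lemma 5, the pair $(f,w)/(240R)$ is admissible.

Put $\alpha=D/(480R)$. For this pair, $|z(p)-z(q)|\ge\alpha$, and the height of $z(q)$ is at most $3\alpha$ by (11). The first bound in (16) gives

$$\alpha\le G\sqrt{3\alpha}+\tfrac12G^2.$$

Since $\sqrt3/2+1/8<1$, this forces $G^2\ge\alpha/4$. By Step 1,

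$$\rho(p,q)^2\ge\frac{G^2}{10^4}\ge\frac{D[p:q]}{1.92\cdot10^7R},$$

which proves (7). ∎

## Appendix III: Proof of the bounds on finite spaces

Let $K_x$ be the rows of $\tilde K_\lambda$ on a space with $n$ points, and let $\mathrm{Var}_x$ now denote the variance under $K_x$. All entries are at least $e^{-A}/n$, and two entries of one row have ratio at most $e^A$.

As in Lemma 1, the optimal potential is $f=\log(Kq/Ka)$, so its oscillation is at most $2A$. Hence

$$\tfrac12D[p:q]=\max_{\operatorname{osc}f\le2A}\Big\{\langle f,Kq-Kp\rangle-\sum_xp_x\Lambda_x(f)\Big\},\tag{17}$$

where $\Lambda_x(f)=\log\langle e^f,K_x\rangle-\langle f,K_x\rangle$.

*Proof of (a).* Take $f$ as in (17), normalized to have uniform mean zero, so that $|f|\le2A$. Put $V=\sum_xp_x\mathrm{Var}_xf$.

Tilting $K_x$ by $e^{tf}$ multiplies each entry by at least $e^{-2At}$. Taylor's formula therefore gives

$$\Lambda_x(f)\ge\mathrm{Var}_xf\int_0^1(1-t)e^{-2At}dt\ge\frac{\mathrm{Var}_xf}{2+2A}.$$

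Since $K_x$ dominates $e^{-A}$ times the uniform distribution, $\mathrm{Var}_xf\ge e^{-A}\langle f,K_x\rangle^2$. Thus $\langle f^2,Kp\rangle\le2e^AV$.

Put $e_y=\sqrt{Kq(y)}-\sqrt{Kp(y)}$ and $\mathsf H^2=\sum_ye_y^2$. Using $Kq-Kp=2\sqrt{Kp}\,e+e^2$ in (17), we get

$$\tfrac12D\le2\mathsf H\sqrt{2e^AV}+2A\mathsf H^2-\frac V{2+2A}\le6(1+A)e^A\,\mathsf H^2.$$

Conversely, $\frac12D\ge\mathrm{KL}(Kq|Kp)\ge\mathsf H^2$. Since $\mathsf H$ is a pseudo-distance, (a) follows.

*Proof of (b).* Let $\Delta^2=A\lambda$. Take the point $0$ and two clusters of $N$ points in $[-\Delta/2,\Delta/2]$, one containing each endpoint. Denote the endpoints by $-$ and $+$. For small $\eta>0$, put

$$p=\tfrac12(\delta_-+\delta_+),\qquad q=(1-\eta)\delta_0+\eta\delta_+.$$

Let the widths of the clusters tend to zero and let $N\to\infty$. Up to an error tending to zero in total variation, the rows $K_-,K_0,K_+$ are supported on the clusters and uniform on each. They give the right cluster the masses $\theta$, $\frac12$ and $1-\theta$, where $\theta=1/(1+e^A)$.

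The objective in (17) is Lipschitz in the rows for total variation, with a constant depending only on $A$. For the limiting rows, Jensen's inequality allows $f$ to be taken constant on each cluster. Hence

$$\tfrac12D[p:q]\longrightarrow\max_{|t|\le2A}\{t\tau-\Lambda(t)\},\qquad\tau=\eta\big(\tfrac12-\theta\big),$$

where $\Lambda$ is the $p$-average of the centered cumulant generating functions of the corresponding Bernoulli variables. Here $\Lambda''(0)=\theta(1-\theta)$, so the limit of $D[p:q]$ is asymptotic to $\tau^2/(\theta(1-\theta))$ as $\eta\to0$.

For $D[q:p]$, the average is taken under $q$, and $\Lambda''(0)\to\frac14$. Its limit is therefore asymptotic to $4\tau^2$. The ratio tends to

$$\frac1{4\theta(1-\theta)}=\cosh^2(A/2).\qquad∎$$
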